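\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^\star}

\title{Incremental Variable and Operator Splitting:\\
The Exact Deterministic Rate for Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable and operator splitting (VOS) methods of Chen, Luo, and Wei solve
$0\in\nabla F(x)+N(x)$, with $F$ convex and $L$-smooth and $N$ $\mu$-strongly
monotone, at the energy rate $(1+\sqrt{\mu/L})^{-1}$ per gradient. We also split
$F$, into $n\ge1$ convex terms that are $L/n$-smooth, and determine the best
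linear rate that a deterministic method can have. A cyclic VOS scheme reduces
the squared error at the rate $\rho_n^2$ per pass, where $\rho_n$ solves an
explicit scalar equation and
\[
\ln\frac1{\rho_n}\sim\sqrt{\frac{12n^2}{n^2+9n+2}}\,\sqrt{\frac{\mu}{L}}
\qquad(\mu/L\to0).
\]
This multiplies the VOS exponent by a factor between $2$ and $4\sqrt3$. For
every $n\ge2$ the scheme is strictly faster than the triple momentum method,
which is optimal when only full gradients are available. A matching lower bound
holds for all $n$, $\mu$, and $L$, even if the method chooses the order of the
terms adaptively.
\end{abstract}

\noindent\textbf{Key words.} Accelerated methods, operator splitting, incremental
gradient methods, Lyapunov function, oracle complexity

\noindent\textbf{MSC codes.} 65K10, 90C25, 47H05, 68Q25

\section{Introduction}

The smooth part of a large optimization problem is often a sum over blocks of
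data. An accelerated gradient method evaluates all the blocks at one point and
then moves, whereas an incremental method moves after each block. We ask how
much this freedom is worth to a deterministic method.

Let $V$ be a real Hilbert space. Consider
\begin{equation}\label{eq:problem}
0\in\nabla F(x)+N(x),\qquad F=F_1+\dots+F_n,
\end{equation}
where each $F_i$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$, and $N$ is
maximal monotone and $\mu$-strongly monotone, $\mu>0$. There is exactly one
solution $\xs$~\cite{BC}. Put $L=\sum_iL_i$. A \emph{pass} consists of $n$
component gradients, the cost of one evaluation of $\nabla F$.

Chen, Luo, and Wei~\cite{CLW} discretize the VOS flow
\begin{equation}\label{eq:flow}
x'=y-x,\qquad y'\in-\mu^{-1}\bigl(\nabla F(x)+N(y)\bigr).
\end{equation}
Their AOR-VOS and EPC-VOS schemes use one pass and one resolvent of $N$ per
iteration. By \cite[Theorems 6.2 and 6.5]{CLW}, the iterates satisfy
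\begin{equation}\label{eq:old}
D_F(x_k,\xs)+\frac\mu2\|y_k-\xs\|^2
=\mathcal O\bigl((1+\sqrt{\mu/L})^{-k}\bigr),
\end{equation}
where $D_F(w,z)=F(w)-F(z)-\ip{\nabla F(z),w-z}$. With access to $F$ only as a
whole, no deterministic method has a dimension-free rate for the squared error
below $(1-\sqrt{\mu/(\mu+L)})^2$~\cite{DT}. We pass this barrier by splitting
$F$, and we find the exact barrier that replaces it.

\subsection{Main idea}

In \eqref{eq:flow} we replace $\nabla F(x)$ by $\sum_i\xi_i$, where $\xi_i$
estimates $\nabla F_i(\xs)$. Each estimate enters the Lyapunov energy with a
weight $\lambda_i$ that records how recently $F_i$ was queried. After completing
squares, the coefficient of $\|y-\xs\|^2$ in the energy is
\begin{equation}\label{eq:sigma}
\sigma(\lambda)=\mu-\sum_{i=1}^nL_i\,\phi(\lambda_i),
\qquad \phi(t):=\frac{(1-t)^2}{4t}=\phi(1/t).
\end{equation}
Two steps act on the weights. An implicit Euler step divides the energy and all
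the weights by $1+\alpha$. A gradient step raises one weight from $\rho$ to
$1/\rho$, and does not increase the energy if $\sigma$ is large enough.

When $L_i=L/n$, alternating these steps keeps the weights in geometric
progression. The smallest admissible $\rho$ is the root $\rho_n\in(0,1)$ of
\begin{equation}\label{eq:rate}
\frac{(1-\rho)^2}{\rho(2-\rho)}+\sum_{j=1}^{n-1}\phi\bigl(\rho^{1-2j/n}\bigr)
=\frac{n\mu}{L}.
\end{equation}
The left side decreases strictly from $+\infty$ to $0$, so the root is unique.

\subsection{Acceleration via cyclic splitting}

Our main result identifies $\rho_n$ as the optimal factor per pass.

\begin{theorem}[Exact deterministic rate]\label{thm:main}
Let $n\ge1$, $\mu,L>0$, $L_i=L/n$, and $x_0\in V$.
\begin{enumerate}
\item[(i)] After one initial pass and $k$ iterations, each using one component
gradient and one resolvent of $N$, the cyclic VOS scheme of
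Section~\ref{sec:cyclic} satisfies
\[
\|y_k-\xs\|^2\le(n+1)\Bigl(1+\frac L\mu\Bigr)\rho_n^{2k/n}\,\|x_0-\xs\|^2 .
\]
\item[(ii)] Let $V$ be infinite-dimensional. For every deterministic method
making $k$ first-order component queries, in any adaptive order, there is an
instance with $N(x)=\mu(x-x_0)$ and $\xs\ne x_0$ on which its output $w$ satisfies
\[
\|w-\xs\|^2\ge\rho_n^{2k/n}\,\|x_0-\xs\|^2 .
\]
\end{enumerate}
\end{theorem}

For $n=1$, part (i) has the hypotheses and the iteration cost of \eqref{eq:old}
and at least twice its exponent. For $n\ge2$ the rate is strictly better still.
By Proposition~\ref{prop:size}, the ratio of our exponent per pass to the
exponent in \eqref{eq:old} has the following limits as $\mu/L\to0$.
\[
\begin{array}{c|cccccc}
n&1&2&3&10&100&\infty\\ \hline
\text{ratio}&2&2.83&3.37&5&6.64&4\sqrt3\approx6.93
\end{array}
\]
For a full-gradient method this limit cannot exceed $2$.

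\subsection{Applications and scope}

\begin{enumerate}
\item \emph{Finite-sum minimization.} Let each $f_i$ be $\mu$-strongly convex
and $(\mu+L)$-smooth. To minimize $\frac1n\sum_if_i$, take
$F_i=\frac1n(f_i-\frac\mu2\|\cdot-x_0\|^2)$ and $N(x)=\mu(x-x_0)$.
Theorem~\ref{thm:main} gives the exact deterministic rate for this class.

\item \emph{Composite problems.} A proper closed convex term $g$ adds
$\partial g$ to $N$. The resolvent becomes a proximal step, and the optimal rate
is unchanged.

\item \emph{Skew-symmetric coupling.} For $N=\mu I+K$ with $K^{\intercal}=-K$, as
in bilinear saddle-point systems, part (i) applies with a shifted skew-symmetric
solve as the resolvent.

\item \emph{Expensive resolvents and unequal constants.}
Theorem~\ref{thm:one} allows arbitrary $L_i$ and uses one resolvent per pass,
which is the oracle cost of \eqref{eq:old}. Its factor is below the
full-gradient factor $\rho_1$ whenever $n\ge2$.
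\end{enumerate}

The sum $L$ may exceed the smallest Lipschitz constant of $\nabla F$, so the gain
on a particular problem depends on the chosen splitting. The choice $n=1$ is
always available. Optimality refers to the linear rate of deterministic methods;
the prefactor in (i) is not claimed to be sharp.

\subsection{Relation to existing approaches}

\emph{Optimal full-gradient methods.} For smooth minimization, the factor
$\rho_1$ is attained by the triple momentum method~\cite{TMM} and by
ITEM~\cite{ITEM}. Drori and Taylor~\cite{DT} proved that it is optimal.
Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor~\cite{Prox} recently obtained
the same factor for composite minimization. Our gradient step uses the
inequality behind these analyses, known as the weighted off-by-one
constraint~\cite{LRP}.

\emph{Accelerated operator splitting.} We take from~\cite{CLW} the flow
\eqref{eq:flow}, the use of its implicit Euler step, and the idea of a
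gradient--variable cross term in the energy. Recent accelerated methods for
Lipschitz monotone terms~\cite{NOD} and for primal--dual problems~\cite{SCR}
evaluate the full smooth gradient and aim at the optimal order of complexity.

\emph{Incremental methods.} Tables of past gradients go back to the incremental
aggregated gradient method~\cite{IAG}. The cyclic method DIAG~\cite{DIAG} stores
combinations of points and gradients, as we do. It improves on gradient descent,
but its bound on the number of passes grows like $L/\mu$. Randomized methods
need $\mathcal O((n+\sqrt{nL/\mu})\ln(1/\varepsilon))$ queries for accuracy
$\varepsilon$ in expectation~\cite{LZ,Kat}. This is smaller for large $n$, and
such guarantees are outside the scope of our lower bound.

\emph{Lower bounds.} Woodworth and Srebro~\cite{WS} showed that deterministic
methods need $\Omega(n\sqrt{L/\mu}\ln(1/\varepsilon))$ queries, which settles
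the order but not the constant. Our hard functions are modeled on the zero chains
of~\cite{DT}, and the final rotation argument is the resisting oracle
of~\cite{NY}. The new difficulty is to lose nothing when the order of the
queries is unknown. We resolve it with a comparator network, analyzed in the
manner of the zero--one principle for sorting~\cite[\S5.3.4]{Knuth}.

Section~\ref{sec:bounds} records the convexity bound we need.
Sections~\ref{sec:energy} and~\ref{sec:methods} construct and analyze the
schemes. Section~\ref{sec:lower} proves the lower bound.

\section{Bounds on convex functions}\label{sec:bounds}

A convex function $F_i$ with an $L_i$-Lipschitz gradient satisfies
\cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
D_{F_i}(w,z)\ge\frac1{2L_i}\|\nabla F_i(w)-\nabla F_i(z)\|^2
\qquad\forall\,w,z\in V.
\end{equation}
Define
\[
g_i(w)=\nabla F_i(w)-\nabla F_i(\xs),\quad
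u_i(w)=w-\xs-\frac{g_i(w)}{L_i},\quad
\Phi_i(w)=D_{F_i}(w,\xs)-\frac{\|g_i(w)\|^2}{2L_i}.
\]
Then $\Phi_i\ge0$ by \eqref{eq:coco}. The next bound is known~\cite{LRP,ITEM}; we
include its short proof.

\begin{lemma}\label{lem:offbyone}
For $0<\rho<1$ and $w,w^+\in V$,
\[
\rho^{-1}\Phi_i(w^+)-\rho\,\Phi_i(w)
\le\ip{g_i(w^+),\,\rho^{-1}u_i(w^+)-\rho\,u_i(w)}.
\]
\end{lemma}

\begin{proof}
Write $g=g_i(w)$ and $g^+=g_i(w^+)$. We have
\[
D_{F_i}(w^+,\xs)-D_{F_i}(w,\xs)=\ip{g^+,w^+-w}-D_{F_i}(w,w^+).
\]
Apply \eqref{eq:coco} to the last term and use
$\|g^+\|^2-\|g\|^2+\|g^+-g\|^2=2\ip{g^+,g^+-g}$. This gives
\[
\Phi_i(w^+)-\Phi_i(w)\le\ip{g^+,u_i(w^+)-u_i(w)}.
\]
Multiply by $\rho$, and add $\rho^{-1}-\rho$ times the same inequality with
$w=\xs$.
\end{proof}

\section{Lyapunov energy and splitting steps}\label{sec:energy}

In this section the constants $L_i$ are arbitrary and $\rho\in(0,1)$ is fixed. Set
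\begin{equation}\label{eq:chi}
\chi=\frac{2+\rho}{2-\rho}\,\phi(\rho),\qquad\text{so that}\qquad
\phi(\rho)+\chi=\frac{(1-\rho)^2}{\rho(2-\rho)} .
\end{equation}

\subsection{Energy}

The state consists of $x,y\in V$ and, for each $i$, a weight $\lambda_i>0$, a
table entry $\zeta_i\in V$, and the last point $w_i$ at which $\nabla F_i$ was
evaluated. It determines the gradient estimates
\begin{equation}\label{eq:xi}
\xi_i=\zeta_i+\frac{L_i}{2}\Bigl(y+\frac{x-y}{\lambda_i}\Bigr).
\end{equation}
Write $\hat y=y-\xs$ and $\hat\xi_i=\xi_i-\nabla F_i(\xs)$. The energy is
\[
E=W_\lambda(\hat y,\hat\xi)+\sum_i\lambda_i\Phi_i(w_i),
\]
where
\begin{align}
W_\lambda(\hat y,\hat\xi)
&=\mu\|\hat y\|^2+\sum_i\Bigl(\frac{\lambda_i}{L_i}\|\hat\xi_i\|^2
+(1-\lambda_i)\ip{\hat\xi_i,\hat y}\Bigr)\label{eq:W1}\\
&=\sigma(\lambda)\|\hat y\|^2+\sum_i\frac{\lambda_i}{L_i}\|\hat\xi_i+b_i\hat y\|^2,
\qquad b_i=\frac{L_i}2\Bigl(\frac1{\lambda_i}-1\Bigr).\label{eq:W2}
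\end{align}
In particular, $E\ge\sigma(\lambda)\|y-\xs\|^2$. By \eqref{eq:xi},
\begin{equation}\label{eq:free}
\xi_i+b_iy=\zeta_i+\frac{L_i}{2\lambda_i}\,x .
\end{equation}
Hence a change of $y$ alone affects only the first square in \eqref{eq:W2}. A
change of $\zeta_i$ alone affects only the $i$th square of the sum.

\begin{lemma}[Initial energy]\label{lem:init}
For any positive weights, the state
\begin{equation}\label{eq:init}
x=y=w_i=x_0,\qquad \zeta_i=\nabla F_i(x_0)-\tfrac12L_ix_0
\end{equation}
has energy $E\le(\mu+L)\|x_0-\xs\|^2$.
\end{lemma}

\begin{proof}
Here $\hat\xi_i=g_i(x_0)$ and
$\ip{\hat\xi_i,\hat y}=D_{F_i}(x_0,\xs)+D_{F_i}(\xs,x_0)$. Thus \eqref{eq:W1} gives
\[
E=\mu\|\hat y\|^2+\sum_i\ip{\hat\xi_i,\hat y}
+\sum_i\lambda_i\Bigl(\frac{\|\hat\xi_i\|^2}{2L_i}-D_{F_i}(\xs,x_0)\Bigr).
\]
The last sum is nonpositive by \eqref{eq:coco}, and
$\ip{\hat\xi_i,\hat y}\le L_i\|\hat y\|^2$.
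\end{proof}

Below, a superscript $+$ marks a value after a step, and $\sigma=\sigma(\lambda)$
is taken before the step. State variables that are not mentioned keep their
values. The estimates $\xi_i^+$ are always computed from the new state by
\eqref{eq:xi}.

\subsection{Implicit Euler step}

For $\alpha>0$ and $\sigma>0$, the step $\mathrm R(\alpha)$ is
\begin{equation}\label{eq:R}
\frac{x^+-x}{\alpha}=y^+-x^+,\qquad
\frac{y^+-y}{\alpha}\in-\frac1{2\sigma}\Bigl(\sum_i\xi_i^++N(y^+)\Bigr),\qquad
\lambda^+=\frac{\lambda}{1+\alpha}.
\end{equation}
The first and third equations give $(x^+-y^+)/\lambda_i^+=(x-y^+)/\lambda_i$.
Therefore, with $b_i$ evaluated at the old weights,
\begin{equation}\label{eq:Rxi}
\xi_i^++b_iy^+=\xi_i+b_iy .
\end{equation}
If $\tau^{-1}:=2\sigma/\alpha-\sum_ib_i$ is positive, then \eqref{eq:R} is solved
by one resolvent:
\begin{equation}\label{eq:resolvent}
y^+=(I+\tau N)^{-1}\Bigl(\tau\Bigl[\frac{2\sigma}{\alpha}\,y-\sum_i\zeta_i
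-\sum_i\frac{L_i}{2\lambda_i}\,x\Bigr]\Bigr).
\end{equation}

\begin{lemma}\label{lem:R}
The step $\mathrm R(\alpha)$ satisfies $(1+\alpha)E^+\le E$.
\end{lemma}

\begin{proof}
Since $-\nabla F(\xs)\in N(\xs)$, strong monotonicity and \eqref{eq:R} give
\[
\alpha\Bigl(\mu\|\hat y^+\|^2+\sum_i\ip{\hat\xi_i^+,\hat y^+}\Bigr)
\le-2\sigma\ip{y^+-y,\hat y^+}
\le\sigma\bigl(\|\hat y\|^2-\|\hat y^+\|^2\bigr).
\]
By \eqref{eq:W1}, the left side equals
$(1+\alpha)W_{\lambda^+}(\hat y^+,\hat\xi^+)-W_\lambda(\hat y^+,\hat\xi^+)$.
By \eqref{eq:W2} and \eqref{eq:Rxi}, the right side equals
$W_\lambda(\hat y,\hat\xi)-W_\lambda(\hat y^+,\hat\xi^+)$. Hence
$(1+\alpha)W_{\lambda^+}(\hat y^+,\hat\xi^+)\le W_\lambda(\hat y,\hat\xi)$.
Each remaining term $\lambda_i\Phi_i(w_i)$ is divided by exactly $1+\alpha$.
\end{proof}

\subsection{Component gradient step}

Suppose that $\lambda_i=\rho$ and $\sigma>0$. Put
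\[
\delta=\frac1\rho-\rho,\qquad \gamma=1-\frac{\rho^2}2,\qquad
h=\frac{(1-\rho)(2+\rho)}{4\sigma}.
\]
The step $\mathrm G(i)$ evaluates one new component gradient:
\begin{equation}\label{eq:G}
\left\{
\begin{aligned}
w_i^+&=(1-\rho^2)\,y+\rho^2\Bigl(w_i-\frac{\nabla F_i(w_i)-\xi_i}{L_i}\Bigr),\\
d&=\nabla F_i(w_i^+)-\xi_i,\\
y^+&=y-hd,\\
\zeta_i^+&=\zeta_i+\tfrac12\delta L_i(x-y)+\gamma d,\qquad \lambda_i^+=1/\rho .
\end{aligned}\right.
\end{equation}
It leaves $\sigma$ unchanged, because $\phi(1/\rho)=\phi(\rho)$.

\begin{lemma}\label{lem:G}
If $\lambda_i=\rho$ and $\sigma\ge L_i\chi$, then the step $\mathrm G(i)$
satisfies $E^+\le E$.
\end{lemma}

\begin{proof}
We perform the step in two stages. First update $w_i$ and $\lambda_i$, and add
$\frac12\delta L_i(x-y)$ to $\zeta_i$. By \eqref{eq:xi}, this preserves $y$ and
every $\xi_j$. By \eqref{eq:W1}, the quadratic part of the energy changes by
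$-\delta\ip{\hat\xi_i,\hat y-\hat\xi_i/L_i}$. The first two lines of \eqref{eq:G}
give
\[
g_i(w_i^+)=\hat\xi_i+d,\qquad
\rho^{-1}u_i(w_i^+)-\rho\,u_i(w_i)
=\delta\Bigl(\hat y-\frac{\hat\xi_i}{L_i}\Bigr)-\frac{d}{\rho L_i}.
\]
By Lemma~\ref{lem:offbyone}, the first stage therefore changes $E$ by at most
\begin{equation}\label{eq:stage1}
\Bigl\langle d,\ \delta\hat y-\frac{2-\rho^2}{\rho L_i}\,\hat\xi_i\Bigr\rangle
-\frac{\|d\|^2}{\rho L_i}
=2\sigma h\ip{d,\hat y}-\frac{2\gamma}{\rho L_i}\ip{d,\eta}-\frac{\|d\|^2}{\rho L_i}.
\end{equation}
Here $\eta=\hat\xi_i-\frac12L_i(1-\rho)\hat y$ is the vector in the $i$th square
of \eqref{eq:W2} at the new weight, and we used
$\delta-\gamma(1-\rho)/\rho=\frac12(1-\rho)(2+\rho)=2\sigma h$.

In the second stage, add $-hd$ to $y$ and $\gamma d$ to $\zeta_i$. By
\eqref{eq:W2} and \eqref{eq:free}, the energy changes by
\[
\sigma\bigl(\|\hat y-hd\|^2-\|\hat y\|^2\bigr)
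+\frac1{\rho L_i}\bigl(\|\eta+\gamma d\|^2-\|\eta\|^2\bigr).
\]
The terms linear in $d$ cancel those in \eqref{eq:stage1}. Thus
\[
E^+-E\le\Bigl(\sigma h^2-\frac{1-\gamma^2}{\rho L_i}\Bigr)\|d\|^2
=\frac{\rho(4-\rho^2)}{4}\Bigl(\frac\chi\sigma-\frac1{L_i}\Bigr)\|d\|^2\le0 .
\qedhere
\]
\end{proof}

\section{Accelerated incremental methods}\label{sec:methods}

\subsection{Cyclic VOS}\label{sec:cyclic}

Let $L_i=L/n$. Choose
\[
\rho=\rho_n,\qquad 1+\alpha=\rho^{-2/n},\qquad
\lambda_i=\rho^{1-2(i-1)/n}\quad(1\le i\le n),
\]
and start from \eqref{eq:init}. Iteration $k=1,2,\dots$ of the \emph{cyclic VOS
scheme} applies $\mathrm G(i)$ with $i\equiv k\pmod n$, followed by
$\mathrm R(\alpha)$. Let $y_k$ and $E_k$ be the values after $k$ iterations.

\begin{theorem}[Convergence of cyclic VOS]\label{thm:cyclic}
The scheme is well defined, and $E_{k+1}\le\rho_n^{2/n}E_k$ for all $k\ge0$.
Consequently, Theorem~\ref{thm:main}\,{\rm(i)} holds.
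\end{theorem}

\begin{proof}
Initially $\lambda_1=\rho$. Equations \eqref{eq:sigma}, \eqref{eq:rate}, and
\eqref{eq:chi} give $\sigma=L\chi/n$, so Lemma~\ref{lem:G} applies to
$\mathrm G(1)$. After this step the weights, listed from index $2$ in cyclic
order, are $\rho(1+\alpha)^j$ for $j=1,\dots,n$. Their reciprocals sum to
$(1-\rho^2)/(\rho\alpha)$. Hence
\[
\frac1\tau=\frac L2+\frac{L}{n\alpha}\Bigl(2\chi-\frac{1-\rho^2}{2\rho}\Bigr)
=\frac L2-\frac{L}{n\alpha}\cdot\frac{1-\rho}{2-\rho}.
\]
This is positive, since $n\alpha\ge2\ln(1/\rho)\ge2(1-\rho)$. Thus
$\mathrm R(\alpha)$ is well defined. It restores the initial weights with the
indices shifted by one, and the argument repeats. Lemmas~\ref{lem:R}
and~\ref{lem:G} give the contraction.

All weights lie in $[\rho,1/\rho]$, so $\phi(\lambda_i)\le\phi(\rho)\le\chi$.
Therefore $\mu=\sigma+\frac Ln\sum_i\phi(\lambda_i)\le(n+1)\sigma$. The error
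bound follows from $\sigma\|y_k-\xs\|^2\le E_k$ and Lemma~\ref{lem:init}.
\end{proof}

\begin{remark}[Cost and error measure]
The scheme stores $\zeta_i$ and $w_i-\nabla F_i(w_i)/L_i$ for each $i$. Its scalar
coefficients are the same in every iteration. If $\sum_i\zeta_i$ is maintained,
an iteration needs $\mathcal O(1)$ vector operations besides the two oracle
calls. The energy in \eqref{eq:old}, evaluated at $(y_k,y_k)$, is at most
$\frac12(\mu+L)\|y_k-\xs\|^2$. It therefore also decays at the rate $\rho_n^2$
per pass.
\end{remark}

\begin{proposition}[Size of the factor]\label{prop:size}
We have
\[
\rho_1=1-\sqrt{\frac{\mu}{\mu+L}}<\frac1{1+\sqrt{\mu/L}},\qquad
\rho_2=1-\sqrt{\frac{2\mu}{2\mu+L}},\qquad \rho_n<\rho_1\quad(n\ge2).
\]
Moreover, uniformly in $n$ as $\mu/L\to0$,
\begin{equation}\label{eq:asym}
\ln\frac1{\rho_n}=\sqrt{\frac{12n^2}{n^2+9n+2}}\,\sqrt{\frac\mu L}\,
\Bigl(1+\mathcal O\bigl(\sqrt{\mu/L}\bigr)\Bigr).
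\end{equation}
\end{proposition}

\begin{proof}
For $n\le2$ the sum in \eqref{eq:rate} vanishes, and
$\rho(2-\rho)=1-(1-\rho)^2$ gives the two formulas. With $t=\sqrt{\mu/L}$, the
inequality for $\rho_1$ is $t/\sqrt{1+t^2}>t/(1+t)$. Each term of the sum in
\eqref{eq:rate} is at most $\phi(\rho)$, which is smaller than the first term.
For $n\ge2$, the left side at $\rho_1$ is thus below $n\mu/L$, so
$\rho_n<\rho_1$.

Put $r=\ln(1/\rho_n)$. The $j$th term of the sum is
$\sinh^2((j/n-\frac12)r)$, and
\[
\sum_{j=1}^{n-1}\Bigl(\frac jn-\frac12\Bigr)^2=\frac{(n-1)(n-2)}{12n}.
\]
The first term of \eqref{eq:rate} is at least $\phi(\rho_n)\ge r^2/4$. It follows
that $n\mu/L\ge nr^2/12$, so $r=\mathcal O(\sqrt{\mu/L})$ uniformly in $n$.
Expanding each term now gives
\[
\frac{n\mu}{L}=r^2\Bigl(1+\frac{(n-1)(n-2)}{12n}\Bigr)\bigl(1+\mathcal O(r)\bigr),
\]
which is \eqref{eq:asym}.
\end{proof}

\subsection{One resolvent per pass}

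Now let the $L_i$ be arbitrary, with maximum $L_{\max}$. Let $\rho\in(0,1)$ be the
unique root of
\begin{equation}\label{eq:one}
L_{\max}\frac{(1-\rho)^2}{\rho(2-\rho)}+(L-L_{\max})\,\phi(\rho)=\mu .
\end{equation}
Start from \eqref{eq:init} with all $\lambda_i=\rho$. In each pass, apply
$\mathrm G(1),\dots,\mathrm G(n)$ and then $\mathrm R(\rho^{-2}-1)$.

\begin{theorem}\label{thm:one}
After $k$ such passes,
\[
\|y-\xs\|^2\le\frac{\mu+L}{L_{\max}\chi}\,\rho^{2k}\,\|x_0-\xs\|^2 .
\]
If $n\ge2$, then $\rho<\rho_1$. As $\mu/L\to0$,
$\ln(1/\rho)\sim2\sqrt{\mu/(L+3L_{\max})}$.
\end{theorem}

\begin{proof}
Every weight is $\rho$ or $1/\rho$. Hence $\sigma=\mu-L\phi(\rho)=L_{\max}\chi$
at all times, and Lemma~\ref{lem:G} applies to each gradient step. Before the
implicit step all weights equal $1/\rho$, so $b_i<0$ and $\tau>0$. That step
resets the weights to $\rho$ and multiplies the energy by at most $\rho^2$.
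Lemma~\ref{lem:init} gives the bound.

If $n\ge2$, then $L_{\max}<L$ and the left side of \eqref{eq:one} at $\rho_1$ is
below $\mu$. Finally, this left side is asymptotic to
$\frac14(L+3L_{\max})(1-\rho)^2$ as $\rho\to1$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:main}\,(ii). A deterministic method knows $n$, $\mu$,
$L$, $x_0$, and $N$. At query $k$ it selects an index $i_k$ and a point $z_k$ as
functions of the earlier answers, and it receives $F_{i_k}(z_k)$ and
$\nabla F_{i_k}(z_k)$. Its output is any function of the answers.

Throughout this section,
\[
\rho=\rho_n,\quad q=\rho^{2/n},\quad \theta=\frac1{2-\rho},\quad
\beta=4\theta(1-\theta),\quad v_j=\rho^{1-2j/n},\quad S=\sum_{j=1}^nv_j .
\]
Thus $v_1<\dots<v_n=1/\rho$, and $v_{n-j}=1/v_j$ for $0<j<n$. We need two
identities:
\begin{equation}\label{eq:ids}
\beta=1-\rho^2\theta^2>1-\theta^2,\qquad S-n-(1-\theta)=\frac{2n\mu}{L}.
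\end{equation}
The first follows from $\rho\theta=2\theta-1$. The second is \eqref{eq:rate},
because
\[
\sum_{j<n}(v_j-1)=2\sum_{j<n}\phi(v_j),\qquad
\frac1\rho-2+\theta=\frac{2(1-\rho)^2}{\rho(2-\rho)}.
\]

\subsection{Online allocation}

Each query will reveal one new coordinate. In that coordinate, the gradients of
the $n$ terms at the solution must add up to a prescribed value. The next lemma
distributes this value without knowing the future queries.

\begin{lemma}\label{lem:alloc}
To every sequence $i_1,i_2,\dots$ in which each of $1,\dots,n$ occurs infinitely
often, one can assign numbers $s_{i,k}\in[0,1/\rho]$, for $1\le i\le n$ and
$k\ge1$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_is_{i,k}=S$ and $s_{i_k,k}\ge\theta$ for every $k$.
\item[(b)] If $k<k'$ are consecutive occurrences of $i$, then
\[
\sum_{k<l<k'}q^l(s_{i,l}^2-1)+q^{k'}(s_{i,k'}^2-\theta^2)\le\beta q^k .
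\]
\item[(c)] The numbers $s_{i_k,l}$ with $l\le k$ depend only on $i_1,\dots,i_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We draw a fixed family of tracks that represents the cyclic order. We then route
one token per index along these tracks.

\emph{Step 1: tracks.} For $m\ge1$, track $m$ is the continuous piecewise affine
function $H_m$ on $[m-n,m]$ defined as follows. It starts at
$H_m(m-n)=\beta q^{m-n}$. On its $j$th unit interval $[k-1,k]$, where $k=m-n+j$,
it has \emph{speed} $v_j$ and slope
\[
-q^k(v_j^2-1)=-\rho\,q^{m-n}\,(v_j-1/v_j).
\]
For $j=1,\dots,n-1$, the numbers $v_j-1/v_j$ increase and sum to zero. Hence
$H_m\ge\beta q^{m-n}$ on $[m-n,m-1]$, with equality at $m-1$. By \eqref{eq:ids},
\[
H_m(m)=q^m\bigl(\beta\rho^{-2}-\rho^{-2}+1\bigr)=(1-\theta^2)\,q^m .
\]
All heights are therefore positive. On $[k-1,k]$, the tracks $k,\dots,k+n-1$ are
present, and each speed occurs once. At time $k$, track $k$ ends at height
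$(1-\theta^2)q^k$ and track $k+n$ starts at height $\beta q^k$. Both lie strictly
below every other track present at that time.

Rank the $n$ current tracks by height, with rank $1$ the lowest. The tracks are
affine on each unit interval. The ranking can thus be maintained by finitely many
\emph{exchanges} per interval, each swapping two tracks of adjacent ranks and
equal height. Several exchanges may be performed in succession at one instant.
Fix these exchanges independently of the sequence $(i_k)$. At time $k$, track
$k+n$ replaces track $k$ at rank $1$.

\emph{Step 2: routing.} Each track carries one of the tokens $1,\dots,n$. During
the interval $[k-1,k]$, the \emph{deadline} of token $i$ is the first $l\ge k$
with $i_l=i$. Different tokens have different deadlines. At time $0$, sort the
tokens so that earlier deadlines have lower ranks. At each exchange, reassign the
two tokens involved so that the one with the earlier deadline gets the lower
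rank. This does not change their heights. At time $k$, move the token on track
$k$ to track $k+n$.

We claim that the token moved at time $k$ is $i_k$. Assume that this holds at all
earlier integer times. Call a token \emph{marked} while its deadline is at most
$k$, and call track $m$ marked if $m\le k$. For $0\le r\le n$, let $Z(r)$ count
the marked tokens of rank greater than $r$, and let $\bar Z(r)$ count the marked
tracks of rank greater than $r$. We show that $Z\le\bar Z$ up to time $k$.

During $[l-1,l]$ with $l\le k$, the deadlines are distinct and at least $l$, so
\begin{equation}\label{eq:count}
Z(0)\le\min\{n,\,k-l+1\}=\bar Z(0).
\end{equation}
At time $0$ the tokens are sorted, and hence
$Z(r)=\max\{Z(0)-r,0\}\le\bar Z(r)$. An exchange of ranks $r$ and $r+1$ affects
only $Z(r)$ and $\bar Z(r)$. Afterwards, the upper token is marked exactly when
both tokens are. Therefore
\[
Z(r)=\max\{Z(r+1),\,Z(r-1)-1\}
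\le\max\{\bar Z(r+1),\,\bar Z(r-1)-1\}\le\bar Z(r).
\]
At an integer time $l<k$, only token $i_l$ changes its deadline, and it has rank
$1$ by the induction hypothesis. Only $Z(0)$ and $\bar Z(0)$ are affected, and
\eqref{eq:count} applies. This proves $Z\le\bar Z$.

At the end of $[k-1,k]$, the only marked track has rank $1$, so $Z(1)=0$. Since
token $i_k$ is marked, it has rank $1$. The claim follows.

\emph{Step 3: causality.} Up to time $k$, the indices $i_1,\dots,i_k$ determine
which tokens are marked and what their deadlines are. They also determine the
initial ranks of the marked tokens. At an exchange, a marked token goes below an
unmarked one, whatever the identity or deadline of the latter. An unmarked token
never becomes marked. By induction over the exchanges, $i_1,\dots,i_k$ determine
the ranks of all marked tokens. Token $i_k$ is marked until time $k$, so they
determine its route on $[0,k]$.

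\emph{Step 4: coefficients.} Let $\bar v_{i,k}$ be the mean, and $\tilde v_{i,k}$
the root mean square, of the speed of the track carrying token $i$ over
$[k-1,k]$. Then
\[
0<\bar v_{i,k}\le\tilde v_{i,k}\le1/\rho,\qquad \sum_i\bar v_{i,k}=S.
\]
Over this interval the height of token $i$ changes by
$-q^k(\tilde v_{i,k}^2-1)$. Define
\[
s_{i_k,k}=\tilde v_{i_k,k},\qquad
s_{i,k}=\frac{S-\tilde v_{i_k,k}}{S-\bar v_{i_k,k}}\;\bar v_{i,k}\quad(i\ne i_k).
\]
The second case occurs only if $n\ge2$, and then $S>1/\rho$. Thus
$0\le s_{i,k}\le\tilde v_{i,k}$ and $\sum_is_{i,k}=S$.

By Step 2, token $i_k$ ends the interval $[k-1,k]$ at height $(1-\theta^2)q^k$.
It therefore begins the interval at height $q^k(s_{i_k,k}^2-\theta^2)$. Heights
are positive, which proves (a).

For (b), token $i$ leaves time $k$ at height $\beta q^k$ and makes no further jump
before time $k'$. Its height at the beginning of $[k'-1,k']$ is thus
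\[
\beta q^k-\sum_{k<l<k'}q^l(\tilde v_{i,l}^2-1)=q^{k'}(s_{i,k'}^2-\theta^2).
\]
Now use $s_{i,l}\le\tilde v_{i,l}$. Finally, $s_{i_k,l}$ is determined by the
routes of tokens $i_k$ and $i_l$ on $[l-1,l]$. Step 3 then gives (c).
\end{proof}

\subsection{Hard functions}

Fix a sequence $(i_k)$ and the numbers from Lemma~\ref{lem:alloc}. Let
$e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $\Pi_k$ be the
orthogonal projection onto $V_k=\operatorname{span}\{e_1,\dots,e_k\}$, with
$V_0=\{0\}$. Set
\[
\bar x=\sum_{k\ge1}q^{k/2}e_k,\qquad
a_i=\frac12\sum_{k\ge1}\bigl(s_{i,k}-1-(1-\theta)\mathbf 1_{\{i_k=i\}}\bigr)q^{k/2}e_k,
\]
and
\[
c_k=\Pi_ka_{i_k}+(1-\theta)\,q^{k/2}e_k .
\]
Let $C_i$ be the closed convex hull of $\{c_k:i_k=i\}$. These vectors converge to
$a_i$, so $a_i\in C_i$. Define
\begin{equation}\label{eq:hard}
G_i(x)=\frac Ln\max_{c\in C_i}\Bigl\{\ip{c,\ \bar x+a_i-x}-\frac12\|c\|^2\Bigr\}.
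\end{equation}

\begin{lemma}\label{lem:chain}
Each $G_i$ is convex and $L/n$-smooth, and $\mu\bar x+\sum_i\nabla G_i(\bar x)=0$.
If $x\in V_{k-1}$, then $\nabla G_{i_k}(x)\in V_k$, and both $G_{i_k}(x)$ and
$\nabla G_{i_k}(x)$ depend only on $x$ and $i_1,\dots,i_k$.
\end{lemma}

\begin{proof}
For a nonempty closed convex set $C$, the function
\[
z\mapsto\max_{c\in C}\bigl\{\ip{c,z}-\tfrac12\|c\|^2\bigr\}
=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}^2(z,C)
\]
is convex. Its gradient is the projection $P_C$, which is
nonexpansive~\cite{BC}. Thus
\[
\nabla G_i(x)=-\frac Ln\,P_{C_i}(\bar x+a_i-x),\qquad
\nabla G_i(\bar x)=-\frac Ln\,a_i .
\]
Lemma~\ref{lem:alloc}\,(a) and \eqref{eq:ids} give
$\sum_ia_i=(n\mu/L)\,\bar x$. This proves the first assertion.

Let $x\in V_{k-1}$, $i=i_k$, and $z=\bar x+a_i-x$. Let $c$ be the projection of
$z$ onto the convex hull of $\{c_j:j\le k,\ i_j=i\}$, and put $r=z-c$. We show
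that $c=P_{C_i}z$.

Take consecutive occurrences $j<j'$ of $i$ with $j\ge k$. The vector $c_{j'}-c_j$
is supported on the coordinates $j,\dots,j'$. After multiplication by
$2q^{-l/2}$, the $l$th coordinates are
\[
\begin{array}{c|ccc}
 & l=j & j<l<j' & l=j'\\ \hline
c_{j'}-c_j & -2(1-\theta) & s_{i,l}-1 & s_{i,j'}-\theta\\
r & \ge2\theta & s_{i,l}+1 & s_{i,j'}+\theta
\end{array}
\]
To verify the one inequality in this table, note that the scaled $j$th coordinate
of $z$ is $s_{i,j}+\theta$. That of $c$ lies in $[0,\,s_{i,j}-\theta]$, by
Lemma~\ref{lem:alloc}\,(a). Consequently, Lemma~\ref{lem:alloc}\,(b) gives
\[
4\ip{r,c_{j'}-c_j}\le-\beta q^j+\sum_{j<l<j'}q^l(s_{i,l}^2-1)
+q^{j'}(s_{i,j'}^2-\theta^2)\le0 .
\]
By the choice of $c$, we have $\ip{r,c_j-c}\le0$ for all occurrences $j\le k$ of
$i$. The last display extends this to all later occurrences. Hence $c=P_{C_i}z$.

The maximum in \eqref{eq:hard} can therefore be restricted to the convex hull of
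$\{c_j:j\le k,\ i_j=i\}$, which lies in $V_k$. The restricted problem involves
$a_i$ only through $\Pi_ka_i$. By Lemma~\ref{lem:alloc}\,(c), it is determined by
$x$ and $i_1,\dots,i_k$.
\end{proof}

\subsection{Oracle complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(ii)}]
Let the method make $T$ queries. We construct a linear isometry $U:\ell^2\to V$,
one column at a time, and answer according to
\[
F_i(z)=G_i\bigl(U^*(z-x_0)\bigr),\qquad N(z)=\mu(z-x_0).
\]
When query $(i_k,z_k)$ arrives, choose a unit vector $Ue_k$ orthogonal to the
earlier columns and to $z_1-x_0,\dots,z_k-x_0$. All later columns will also be
orthogonal to $z_k-x_0$. Hence $U^*(z_k-x_0)$ lies in $V_{k-1}$ and is already
known. By Lemma~\ref{lem:chain}, the value and the gradient of $F_{i_k}$ at $z_k$
do not depend on the later indices or columns. We return them.

After the method outputs $w$, extend $i_1,\dots,i_T$ by repeating $1,\dots,n$.
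Choose the remaining orthonormal columns orthogonal to $w-x_0$ and to every
$z_k-x_0$. The resulting instance agrees with all the answers. Its terms are
convex and $L/n$-smooth, and its solution is $\xs=x_0+U\bar x$. Since
$U^*(w-x_0)\in V_T$,
\[
\|w-\xs\|^2\ge\|U^*(w-x_0)-\bar x\|^2\ge\sum_{k>T}q^k
=q^T\|\bar x\|^2=\rho_n^{2T/n}\,\|x_0-\xs\|^2 .
\qedhere
\]
\end{proof}

The two parts of Theorem~\ref{thm:main}, together with \eqref{eq:asym}, give the
leading constant of the complexity.

\begin{corollary}
Let $V$ be infinite-dimensional, $L_i=L/n$, and $0<\varepsilon<1$. Let
$T(\varepsilon)$ be the least number of component queries with which a
deterministic method guarantees $\|w-\xs\|\le\varepsilon\|x_0-\xs\|$ on all
instances of \eqref{eq:problem}. Then
\[
\frac{n\ln(1/\varepsilon)}{\ln(1/\rho_n)}\le T(\varepsilon)\le
\frac{n\bigl[\ln(1/\varepsilon)+\frac12\ln\bigl((n+1)(1+L/\mu)\bigr)\bigr]}
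{\ln(1/\rho_n)}+n+1 .
\]
In particular,
\[
\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}
=\frac{n}{\ln(1/\rho_n)}
\sim\sqrt{\frac{n^2+9n+2}{12}\cdot\frac L\mu}\qquad(L/\mu\to\infty).
\]
The same bounds hold for the subclass of unconstrained finite-sum minimization
problems.
\end{corollary}

\section{Conclusion}

Splitting the smooth term lets a VOS scheme converge faster per pass than the
optimal full-gradient method, for any maximal strongly monotone implicit term.
The gain in the exponent approaches $2\sqrt3$ for ill-conditioned problems with
many terms. For equal smoothness constants, the resulting factor $\rho_n$ is
exactly optimal among deterministic methods. In particular, no adaptive order
improves on the worst-case rate of the cyclic order.

We have not determined the optimal rate for unequal $L_i$, where some terms should
presumably be queried more often than others. We also do not know whether
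Theorem~\ref{thm:one} is optimal when only one resolvent per pass is allowed. The
sharp constant for $\mu=0$ is a further open question.

\begin{thebibliography}{99}\small

\bibitem{Kat} Z.~Allen-Zhu, \emph{Katyusha: The first direct acceleration of
stochastic gradient methods}, J. Mach. Learn. Res., 18 (2018).

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{IAG} D.~Blatt, A.~O. Hero, and H.~Gauchman, \emph{A convergent
incremental gradient method with a constant step size}, SIAM J. Optim., 18 (2007).

\bibitem{CLW} L.~Chen, H.~Luo, and J.~Wei, \emph{Accelerated gradient methods
through variable and operator splitting}, arXiv:2505.04065.

\bibitem{DT} Y.~Drori and A.~Taylor, \emph{On the oracle complexity of smooth
strongly convex minimization}, J. Complexity, 68 (2022).

\bibitem{Knuth} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3:
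Sorting and Searching}, 2nd ed., Addison-Wesley, 1998.

\bibitem{LZ} G.~Lan and Y.~Zhou, \emph{An optimal randomized incremental gradient
method}, Math. Program., 171 (2018).

\bibitem{NOD} J.~Lee, E.~K. Ryu, and C.~Yun, \emph{Nesterov acceleration with
operator decomposition}, arXiv:2604.11105.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, \emph{Analysis and design of
optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26
(2016).

\bibitem{DIAG} A.~Mokhtari, M.~G\"urb\"uzbalaban, and A.~Ribeiro,
\emph{Surpassing gradient descent provably: A cyclic incremental method with
linear convergence rate}, SIAM J. Optim., 28 (2018).

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization},
Kluwer, 2004.

\bibitem{SCR} A.~Sadiev, L.~Condat, and P.~Richt\'arik, \emph{A unified
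primal-dual recipe for accelerating three-operator splitting methods},
arXiv:2605.26985.

\bibitem{ITEM} A.~Taylor and Y.~Drori, \emph{An optimal gradient method for
smooth strongly convex minimization}, Math. Program., 199 (2023).

\bibitem{Prox} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor,
\emph{An optimal first-order method for smooth and strongly convex composite
optimization and its stationary limit}, arXiv:2605.22929.

\bibitem{TMM} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch, \emph{The fastest
known globally convergent first-order method for minimizing strongly convex
functions}, IEEE Control Syst. Lett., 2 (2018).

\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for
optimizing composite objectives}, in Advances in Neural Information Processing
Systems 29, 2016.

\end{thebibliography}
\end{document}
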